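\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\gH}{\mathsf H}
\newcommand{\gE}{\mathsf E}
\newcommand{\gP}{\mathsf P}

\begin{document}

\title[Optimal size of forecasting RNNs]
{Optimal size of recurrent neural networks forecasting discrete dynamical systems in real time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider recurrent neural networks which read a time series of a Lipschitz dynamical system, discretized with mesh $1/K$, and must be ready to forecast it at every moment. For orbits of dimension $d$, the worst-case number of $\tanh$ neurons with polynomially bounded weights is of exact order $K^{d/2}/\log K$. If the rank of the recurrent weight matrix is limited to $R$, where $R$ lies between a power of $\log K$ and $K^{d/2}/\log K$, the exact order is $K^d/(R\log R\log K)$.
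\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how many neurons a recurrent neural network (RNN) needs in order to forecast a discrete dynamical system while reading its time series. Nakayama-Yoneda \cite{NY} collect the discretized delay vectors of the series into a dictionary of keys and values. They construct an RNN with one neuron for each key, whose recurrent weight matrix has rank less than the delay dimension. Their theorem concerns a single forecast, but their network does more: when it is fed with data, its hidden state encodes the current key, so a forecast can be started at any time. We ask what this ability costs, and how the cost depends on the rank. For mesh $1/K$ and an orbit of dimension $d$ there are $O(K^d)$ keys. It turns out that bounded rank forces almost one neuron per key, whereas for unrestricted rank the answer is $K^{d/2}/\log K$.

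Square-root savings are known for finite automata (Horne-Hush \cite{HH}) and for deep feedforward networks (see \cite{Y,VYS}, Shen-Yang-Zhang \cite{SYZ} for the sharp logarithm, and Nagler-Langer \cite{NL} for sets of low dimension). In an RNN, however, depth means waiting, and a forecaster must answer one step after each observation. If unlimited waiting is allowed, boundedly many neurons approximate any continuous function on an interval \cite{AHB}. Forecasting errors of reservoirs are estimated in \cite{GLO}, and a dimensional obstruction for low-rank reservoirs is given in \cite{JK}. We know of no earlier matching bounds for the size of a real-time forecaster, with or without a rank constraint.

We begin with the class of time series. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Fix $L\in\mathbb Z_{\ge1}$, $0<d\le L$, $\lambda\ge0$ and $B\ge1$. For $y:\mathbb Z\to[-1,1]$ put $Y_t:=(y(t),\dots,y(t-L+1))$. Let $\mathcal Y$ be the set of those $y$ for which
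\begin{itemize}
\item $Y_{t+1}=\Phi(Y_t)$ for all $t$, where $\Phi(w)=(f(w),w_1,\dots,w_{L-1})$ is a self-map of $[-1,1]^L$ with $|\Phi(w)-\Phi(w')|\le e^\lambda|w-w'|$;
\item $Y_{t_j}\to Y_0$ along some sequence $t_j\to-\infty$ (recursivity);
\item for $0<\epsilon\le1$, the orbit $\{Y_t\}$ is covered by at most $B\epsilon^{-d}$ cubes of side $\epsilon$.
\end{itemize}
The first two conditions are those of \cite{NY}, and the third is automatic for $d=L$, $B=3^L$. The discretized series is $\bar y_K(t):=\lfloor Ky(t)+\frac12\rfloor/K$.

An RNN with $N$ neurons, input $u$ and output $\hat y$ is given by
\begin{equation}\label{RNN}
r(t+1)=h(Wr(t)+W^{in}u(t)),\qquad \hat y(t+1)=W^{out}r(t+1),
\end{equation}
where $W\in\mathbb R^{N\times N}$, $W^{in}\in\mathbb R^{N\times1}$ and $W^{out}\in\mathbb R^{1\times N}$. The activation function $h:\mathbb R\to[-1,1]$ is fixed in advance. We assume that $h$ is Lipschitz, is $C^2$ near $0$ with $h(0)=0$ and $h'(0)=1$, and tends to $\pm1$ exponentially fast at $\pm\infty$. Examples are $\tanh x$ and $\max(-1,\min(1,x))$.

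We call \eqref{RNN} a \emph{$K$-forecaster of $y$} if there are $t_*\ge1$ and a map $\iota:\mathbb R^{t_*}\to[-1,1]^N$ with the following property. For any integers $t_1\le t_0$, if
\[
r(t_1)=\iota(\bar y_K(t_1-t_*),\dots,\bar y_K(t_1-1)),\qquad
u(t)=\begin{cases}\bar y_K(t)&(t_1\le t\le t_0),\\ \hat y(t)&(t>t_0),\end{cases}
\]
then the estimate of \cite{NY} holds from the origin $t_0$:
\begin{equation}\label{ineq}
|\hat y(t_0+t)-y(t_0+t)|\le(2t+1)e^{\lambda t}\frac{\sqrt L}{K}\quad\text{for}\quad t\ge1.
\end{equation}
Nothing is assumed about $t_*$ or $\iota$, so an arbitrarily long warm-up is allowed. We can now state our result.

\begin{theorem}\label{main}
Let $a$ be a sufficiently large constant, and consider RNNs whose weights are at most $K^a$ in absolute value. There are $c,C>0$ such that the following hold for all large $K$. In {\rm(ii)} and {\rm(iii)} we assume $B\ge2^L$ and $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $L$ and $d$.
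\begin{itemize}
\item[(i)] If $(\log K)^{2L/d}\le R\le K^{d/2}/\log K$, then every $y\in\mathcal Y$ has a $K$-forecaster with $\rank W\le R$ and
\[
N\le C\frac{K^d}{R\,\log R\,\log K}.
\]
Its map $\iota$ just runs the network for $O(\log R)$ steps from a fixed state.
\item[(ii)] For every integer $R\ge1$ there is $y\in\mathcal Y$ all of whose $K$-forecasters with $\rank W\le R$ satisfy
\[
N\ge c\frac{K^d}{R\,\log(R\log K)\,\log K}.
\]
\item[(iii)] With no restriction on the rank, the least number of neurons which suffices for every $y\in\mathcal Y$ lies between $cK^{d/2}/\log K$ and $CK^{d/2}/\log K$.
\end{itemize}
If $h$ is piecewise polynomial with finitely many pieces, the same holds with no bound on the weights.
\end{theorem}

In the range of (i), the bounds (i) and (ii) have the same order. The factor $\log R$ comes from the dynamics (see Remark \ref{role}). The present key confines the key which will appear $T\asymp\log R$ steps later to a small set. So the network can fetch that part of the dictionary in advance and spend $T$ steps decompressing it. Part (ii) shows that for chaotic systems no earlier preparation helps.

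Several tools are borrowed. We extract digits from real weights as in \cite{BMM,KS,BHLM,SYZ}, store data in blocks as in \cite{VYS}, code a Lipschitz function by its increments as in \cite{KT,Y}, use the perfect hashing of \cite{FKS}, and count sign patterns as in \cite{GJ,BMM}. The new points are the advance fetching with no delay in the output, and the matching bound on how far ahead any network can usefully work.

\section{Proof of main theorem}

Throughout, $K$ is large, and implied constants never depend on $K$, $R$ or $y$. We first prove (i). Put $N_*:=K^d/(R\log R\log K)$, and note that
\begin{equation}\label{Nstar}
R\le K^{d/2}/\log K=O(N_*).
\end{equation}

\subsection*{The dictionary}
Let $\sigma(t)\in\{0,\dots,2K\}^L$ be the vector with entries $K(1+\bar y_K(t-\ell))$, $0\le\ell<L$. These vectors are the \emph{keys}, and $\mathcal S$ is the set of keys. Write $z\to z^+$ if $(z,z^+)=(\sigma(t),\sigma(t+1))$ for some $t$. For each key $z$ choose one such $z^+$, and call its first entry $F(z)$ the \emph{value} of $z$. A sequence of integers $k(t)$ is \emph{admissible} if its windows $Z_t:=(k(t),\dots,k(t-L+1))$ are keys with $Z_t\to Z_{t+1}$.

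Rounding moves each entry by at most $1/2$. Hence, with $A:=\sqrt Le^\lambda+2$,
\begin{equation}\label{spread}
\|z^+-\tilde z^+\|+1\le A(\|z-\tilde z\|+1)\quad\text{if}\quad z\to z^+,\ \tilde z\to\tilde z^+.
\end{equation}
In particular a key has at most $A$ successors. Let $n_j$ be the number of dyadic cubes of side $2^j$ in $\mathbb Z^L$ which meet $\mathcal S$. The covering assumption gives
\begin{equation}\label{cubes}
n_j=O((K/2^j)^d)\quad(2^j\le2K),\qquad n_j=1\quad(2^j>2K).
\end{equation}

Let $\delta:=K^{-\gamma}$, where $\gamma$ is a large constant. It suffices to construct an RNN which, started from a fixed state, has the following property:
\begin{equation}\label{goal}
\begin{gathered}
\text{as long as $K(1+u(t))$ stays within $\delta$ of an admissible $k(t)$,}\\
|K(1+\hat y(t+1))-F(Z_t)|\le\delta\ \text{ after the first $O(\log R)$ steps.}
\end{gathered}
\end{equation}
Indeed, take $k(t)=K(1+\bar y_K(t))$ for $t\le t_0$ and $k(t+1)=F(Z_t)$ for $t\ge t_0$. This sequence is admissible, and by induction the closed loop follows it within $\delta$. We then argue as in \cite{NY}. Let $\eta:=\sqrt L/(2K)$, and let $\varepsilon_t$ be the distance from $Z_{t_0+t}/K-(1,\dots,1)$ to $Y_{t_0+t}$. Every transition $z\to z^+$ is the rounding of a true one, so $\varepsilon_0\le\eta$ and $\varepsilon_{t+1}\le e^\lambda(\varepsilon_t+\eta)+\eta$. Thus $\varepsilon_t\le(2t+1)e^{\lambda t}\eta$, and \eqref{ineq} follows because $\delta/K\le\eta$.

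\subsection*{Circuits}
A \emph{circuit} consists of neurons and \emph{wires}. Each wire is an affine function of the neurons. At the next time, each neuron equals $h$ applied to an affine function of the present wires and inputs. All coefficients will be $K^{O(1)}$. Our circuits have no cycles, so they forget their initial state. When circuits are connected, the numbers of neurons and of wires add up.

A circuit with $\nu$ neurons, $\rho$ wires and the single input $K(1+u(t))$ is an RNN \eqref{RNN} with $N=\nu+1$ and $\rank W\le\rho+1$. To see this, fix $\xi$ with $h(\xi)\ne0$ and add a neuron $r_0(t+1)=h(\xi r_0(t)/h(\xi))$, started at $h(\xi)$. It stays constant and supplies all constant terms. Then $W$ factors through $r_0$ and the $\rho$ wires.

Call a quantity \emph{negligible} if it is $O(e^{-c'K})$ for a constant $c'>0$. It remains negligible after multiplication by $K^{O(\log K)}$. We use three gates, each made of at most two neurons:
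\begin{gather*}
\gH(x):=\tfrac12+\tfrac12h(K(x+\tfrac12)),\qquad \gE(x):=\gH(x)-\gH(x-1),\\
\gP(x,v):=\delta^{-1}\bigl(h(\delta x+Kv)-h(Kv)\bigr).
\end{gather*}
If $x$ is within $1/3$ of an integer $k$, then $\gH(x)$ and $\gE(x)$ differ negligibly from $1_{k\ge0}$ and $1_{k=0}$. If $|v|\ge2/3$ and $\delta|x|\le1$, then $\gP(x,v)$ is negligible. If $\delta|x|+K|v|$ is small, the mean value theorem gives
\begin{equation}\label{pass}
|\gP(x,v)-x|=O\bigl(|x|(\delta|x|+K|v|)\bigr).
\end{equation}
So $\gP(x,v)$ imitates $x1_{v=0}$. One gate $\gE$ can test boundedly many equations at once, since integers $\Delta_j$ with $|\Delta_j|<\Lambda\in\mathbb Z$ all vanish exactly when $\sum_j\Lambda^j\Delta_j=0$.

Put $Q:=\lceil K^{d/4}\rceil$ and $c_0:=\lceil4(2L+1)/d\rceil$. A \emph{digit} is an integer in $[0,Q)$, and a \emph{word} is an integer in $[0,Q^{c_0})$. Note that $Q^{c_0}\ge K^{2L+1}$. A circuit \emph{computes} a map $\varphi$ with \emph{delay} $\tau$ if, whenever its inputs at time $t$ are within $\delta$ of a point $x$ in the domain of $\varphi$, certain wires carry the base $Q$ digits of $\varphi(x)$ at time $t+\tau$, with negligible error. This must hold whatever the inputs at other times are, so a new computation can start at each step. The map
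\begin{equation}\label{copy}
x\mapsto\sum_{q=0}^{Q-1}q\,\gE(x-q)
\end{equation}
holds a digit for one step, using $O(Q)$ neurons and one wire. We use it to synchronize circuits. A \emph{bounded} delay means one which depends only on $L$ and $d$.

\begin{lem}\label{arith}
The quotient and remainder of a word by a nonzero word, and the product of two words when it is a word, are computed with bounded delay, $O(Q)$ neurons and $O(1)$ wires.
\end{lem}

\begin{proof}
Suppose first that the gates are exact. To divide $x$ by $x'$, for $j=c_0-1,\dots,0$ form
\[
q_j=\sum_{q=1}^{Q-1}\gH(x-qQ^jx'),\quad\text{and replace $x$ by}\quad x-Q^j\sum_{q=1}^{Q-1}q\,\gP(x',q_j-q).
\]
This is long division. The case $x'=1$ gives the digits $x_j$ of $x$, and then $xx'=\sum_{j,q}qQ^j\gP(x',x_j-q)$. Numbers which are needed later are carried along by $\gP(\cdot,0)$. At the end we split the results into digits and apply \eqref{copy}.

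For the actual gates, \eqref{pass} gives $c_1=c_1(L,d)$ such that one layer turns an error bound $\varepsilon\in[\delta,K^{-c_1}]$ into $K^{c_1}\varepsilon$. The number of layers is bounded. So for large $\gamma$ the error is below $1/3$ before the last layer, and negligible after it.
\end{proof}

The next lemma exchanges delay for neurons.

\begin{lem}\label{memory}
Let $M\le Q^{c_0}$, let $T=O(\log K)$ divide $\ell$, and let $\ell\le\rho\le K^d$. Any map from $\{0,\dots,M-1\}$ to strings of $\ell$ digits is computed, with delay $T$ plus a bounded term, by a circuit with
\[
\rho+O(\ell T)\ \text{wires}\quad\text{and}\quad O\Bigl(\frac{M\ell}{\rho T}+\rho+\ell TQ\Bigr)\ \text{neurons}.
\]
\end{lem}

\begin{proof}
Put $\psi(x):=\gP(x,0)$. This function is Lipschitz uniformly in $K$, vanishes at $0$, and satisfies $|\psi(x)-x|\le1/20$ on $[0,2Q]$. We encode $T$ digits $q_1,\dots,q_T$ in one real number $\xi$, in a way which compensates for the nonlinearity of $\psi$. Set $x_{T+1}:=0$. By the intermediate value theorem choose successively $x_T,\dots,x_1\in[0,Q]$ and $\xi\in[0,2Q]$ with
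\[
\psi(x_s)=q_s+\frac{x_{s+1}}{4Q},\qquad\psi(\xi)=x_1.
\]
Then $|x_s-q_s|\le3/10$. Hence one layer of $O(Q)$ neurons recovers from $x_s$ both $q_s$, by \eqref{copy}, and $x_{s+1}=4Q(\psi(x_s)-q_s)$. Errors grow by a factor $O(Q)$ per layer, so a negligible error stays negligible through $T$ layers.

Cut the string with address $\alpha$ into $\ell/T$ groups of $T$ digits, and encode them as $\xi_{\alpha,\mu}$, $1\le\mu\le\ell/T$. Put $\xi_{\alpha,\mu}:=0$ for $\alpha\ge M$, and $p:=\lfloor\rho T/\ell\rfloor$. By Lemma \ref{arith}, write the input as $\alpha=ip+j$ with $0\le j<p$. One layer forms the wires
\[
w_{j',\mu}=\sum_{0\le i'<M/p}\xi_{i'p+j',\mu}\,\gE(i-i')\qquad(0\le j'<p,\ 1\le\mu\le\ell/T).
\]
There are at most $\rho$ of them, and they all share the same $\lceil M/p\rceil$ gates. The next layer uses at most $\rho$ gates to form $\sum_{j'}\gP(w_{j',\mu},j-j')$, which equals $\psi(\xi_{\alpha,\mu})$ up to a negligible error. We unpack these numbers in $T$ further layers, holding the digits already found by \eqref{copy}. Each of these layers has $O(\ell)$ wires and $O(\ell Q)$ neurons.
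\end{proof}

\begin{lem}\label{hash}
Let $\mathcal A\subset\{0,\dots,2K\}^L$ have $s$ elements, and let $\rho\le K^d$ exceed a suitable constant. Any map from $\mathcal A$ to tuples of at most $2^L$ words is computed with bounded delay, $2\rho+O(1)$ wires and $O(s/\rho+\rho+Q)$ neurons.
\end{lem}

\begin{proof}
Using base $2K+1$, regard $\mathcal A$ as a set of integers in $[1,p)$, where $p=O(K^L)$ is a prime. By Fredman-Koml\'os-Szemer\'edi \cite{FKS}, there are integers $0\le\alpha,\alpha_j<p$, $1\le s_j=O(s)$ and $0\le o_j=O(s)$, for $0\le j<s$, such that
\[
x\mapsto o_j+((\alpha_jx\bmod p)\bmod s_j),\quad\text{where}\quad j=(\alpha x\bmod p)\bmod s,
\]
is injective on $\mathcal A$. Every number occurring here is a word. We use Lemma \ref{arith} for the arithmetic, and Lemma \ref{memory} with $T=1$ twice: first to look up $(\alpha_j,s_j,o_j)$, and then to look up the required tuple at the resulting address.
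\end{proof}

\subsection*{Construction of the network}
The following proposition is the main step. Although it uses a memory with delay of order $\log R$, its own delay is bounded.

\begin{prop}\label{fetch}
There is $D=D(L,d)\ge1$ with the following property. Fix $A',\epsilon>0$, and let $G:\mathcal S\to\{0,\dots,2K\}$ satisfy $|G(z)-G(z')|\le A'\|z-z'\|$. Then there is a circuit with at most $\epsilon R$ wires and $O(N_*)$ neurons which, when its input stays within $\delta$ of an admissible sequence, carries at time $t$ the digits of $G(Z_{t-D})$ with negligible error, after the first $O(\log R)$ steps.
\end{prop}

\begin{proof}
\emph{Step 1: compression.} List the keys as $z_1,z_2,\dots$ so that the keys in any dyadic cube are consecutive. Let $2^{j_i}$ be the side of the smallest dyadic cube containing $z_i$ and $z_{i+1}$. By \eqref{cubes},
\[
\sum_ij_i=\sum_{j\ge0}\#\{i:j_i>j\}=\sum_{j\ge0}(n_j-1)=O(K^d).
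\]
Fix a prefix-free binary code in which an integer $x$ has length $O(\log(2+|x|))$. The increment $(z_{i+1}-z_i,\,G(z_{i+1})-G(z_i))$ takes $O(j_i)$ bits, so all increments together take $O(K^d)$ bits.

Put $m:=\lfloor\frac12\log_2Q\rfloor$ and cut the list into \emph{records} as follows. A record has a \emph{head} $(z_i,G(z_i))$ and a \emph{body}, which is the code of as many subsequent increments as fit into $m$ bits. The first key not reached is the head of the next record. The body of any record but the last, together with the increment which follows it, exceeds $m$ bits. So there are $O(K^d/\log K)$ records. Since $(m+1)2^{m+1}\le Q$, a body fits into one digit, and a record into a bounded number of digits.

\emph{Step 2: fetching in advance.} Put
\[
T:=\Bigl\lceil\frac{\log R}{4L\log A}\Bigr\rceil,\qquad T':=T+D_1,
\]
where $D_1=D_1(L,d)$ is specified below. Let $b$ and $b'$ be the least powers of two with $b\ge(T\log K)^{1/d}$ and $b'\ge A^{T'}b$, and let $J:=T(b')^L$. Then $JT=O(R^{1/4}T^{2+L/d}(\log K)^{L/d})$. The two restrictions on $R$ give
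\begin{equation}\label{small}
JT=o(R),\qquad JTQ\le K^{3d/8}(\log K)^{O(1)}=o(N_*).
\end{equation}

Number the records from $0$. Let \emph{block} $\alpha$ consist of the $2J$ records starting with record $\alpha J$, the last record being repeated if necessary. There are $M=O(K^d/(J\log K))$ blocks. A dyadic cube of side $b'$ contains at most $J$ keys, and they are consecutive, so their records lie in a single block.

Take a dyadic cube of side $b$ which meets $\mathcal S$. By \eqref{spread}, the keys reachable from it by exactly $T'$ transitions form a set of diameter less than $b'$. This set meets at most $2^L$ dyadic cubes of side $b'$. We can therefore assign to our cube $2^L$ blocks which contain the records of all these keys. By \eqref{cubes}, this assignment has $O(K^d/(T\log K))$ entries.

On receiving $k(t)$, the circuit finds the digits of $Z_t$ and the cube of side $b$ containing it, by Lemma \ref{arith}. It finds the $2^L$ block numbers by Lemma \ref{hash}. It then reads these blocks by $2^L$ copies of Lemma \ref{memory}, with the above $T$ and with $\ell$ a bounded multiple of $J$. The total delay is $T+D_1$, where the bounded number $D_1$ does not depend on the tables; this defines $D_1$. Thus \emph{at time $t+T'$ the circuit holds $O(J)$ records, among which is the record of $Z_{t+T'}$}.

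In both lemmas take $\rho=\lfloor2^{-L-2}\epsilon R\rfloor$. By \eqref{Nstar} and \eqref{small}, we have used at most $\epsilon R/2+o(R)$ wires, and the number of neurons is
\[
O\Bigl(\frac{K^d}{RT\log K}+\frac{MJ}{RT}+R+JTQ\Bigr)=O(N_*).
\]

\emph{Step 3: decoding.} Hold these records for a bounded time, until the digits of $Z:=Z_{t+T'}$ are available, and treat them in parallel. Consider a record with head $(z,G(z))$. Its body alone determines the list of the at most $m+1$ pairs $(\zeta,g)=(z'-z,\,G(z')-G(z))$, where $z'$ runs over the keys of the record. For every body which occurs in Step 1, and every pair $(\zeta,g)$ in its list, use one gate $\gE$ to test whether the given record has this body and $Z-z=\zeta$. This takes at most $Q$ gates, and at most one test succeeds.

Linear combinations of these gates give the indicator $\chi$ that $Z$ belongs to the record, and the digits of $\chi\cdot(G(Z)-G(z)+2K)$. One multiplication gives $\chi G(z)$, and hence $\chi G(Z)$. Now sum $\chi G(Z)$ over the records and divide by $\sum\chi\ge1$. The result is $G(Z)$. This step uses $O(J)$ wires and $O(JQ)$ neurons. Its delay is bounded, and in particular is independent of $A'$ and $\epsilon$.
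\end{proof}

It remains to remove the delay $D$. We do so by preparing the answer for every possible continuation. From a key $z$ there are at most $E:=\lfloor A\rfloor^D$ paths of $D$ transitions. List all of them, with repetitions, as paths $1,\dots,E$. For path $i$, let $G_{i,1}(z),\dots,G_{i,D}(z)$ be the successive new entries, and let $G_{i,D+1}(z)$ be the value of its last key. Put $G_{i,0}(z):=0$ if the path has not appeared earlier in the list, and $G_{i,0}(z):=1$ otherwise. Since \eqref{spread} applies to any two paths, every $G_{i,j}$ satisfies the hypothesis of Proposition \ref{fetch} with $A'=2A^{D+1}$. Apply the proposition to each of them with $\epsilon=1/(2E(D+2))$.

At time $t$ we then have all the $G_{i,j}(Z_{t-D})$. The input gives $k(t)$, and a chain of gates $\gP(\cdot,0)$ gives $k(t-1),\dots,k(t-D+1)$, with errors $O(K^2\delta)$. Exactly one $i$ satisfies
\begin{equation}\label{match}
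G_{i,0}(Z_{t-D})=0,\qquad G_{i,j}(Z_{t-D})=k(t-D+j)\quad(1\le j\le D),
\end{equation}
and for this $i$ we have $G_{i,D+1}(Z_{t-D})=F(Z_t)$. For each $i$, each $0\le\mu<c_0$ and each digit $q$, one gate $\gE$ tests whether \eqref{match} holds and the $\mu$th digit of $G_{i,D+1}(Z_{t-D})$ is $q$. As $D$ does not depend on $\gamma$, we may take $\gamma$ so large that the argument of this gate has error less than $1/3$. The sum of these gates with coefficients $qQ^\mu$ is $F(Z_t)$ up to a negligible error, and it is available at time $t+1$. We take it as $K(1+\hat y(t+1))$.

The whole circuit has at most $R/2+O(1)$ wires and $O(N_*)$ neurons, and it satisfies \eqref{goal}. This proves (i).

\subsection*{Optimality}
For (ii) we need many systems which share the same past. Put $\theta:=2^{-L/d}\le1/2$. Let $\mathcal C\subset[0,1]$ be the nonempty compact set with $\mathcal C=\theta\mathcal C\cup(1-\theta\mathcal C)$, and let $X:=\mathcal C^L$. At level $n$ of its construction, $\mathcal C$ is covered by $2^n$ intervals of length $\theta^n$. Their products form a family $\mathcal I_n$ of $2^{nL}=\theta^{-nd}$ cubes. Hence $X$ satisfies the covering condition with $B=2^L$. Put
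\[
\Psi_0(x):=(x_2,\dots,x_L,\theta x_1).
\]

\begin{prop}\label{family}
There is $\lambda_0=\lambda_0(L,d)$ such that the following holds for $\lambda\ge\lambda_0$, $B\ge2^L$ and $n\ge1$. There are points $w^I\in X$ and numbers $\tau_I$ $(I\in\mathcal I_n)$, and for each $\beta:\mathcal I_n\to\{0,1\}$ a series $y_\beta\in\mathcal Y$ with maps $\Phi_\beta$, $f_\beta$, such that
\begin{itemize}
\item the orbit of $y_\beta$ is a dense subset of $X$, and $\Phi_\beta\circ\Psi_0$ is the identity on $X$;
\item $f_\beta(w^I)\le\tau_I-\theta^n/12$ if $\beta(I)=0$, and $f_\beta(w^I)\ge\tau_I+\theta^n/12$ if $\beta(I)=1$.
\end{itemize}
\end{prop}

\begin{proof}
Define $g:X\to\mathcal C$ on each $I\cap X$ as follows. If $\beta(I)=0$, let $g(x)=x_1$. If $\beta(I)=1$ and $\theta<1/2$, let $g(x)$ be the reflection of $x_1$ about the midpoint of the first side of $I$. If $\beta(I)=1$ and $\theta=1/2$, let $g(x)=x_1+\frac13\operatorname{dist}(x,\partial I)$, in the maximum norm. Then $\Gamma(x):=(g(x),x_2,\dots,x_L)$ is a bijection of $X$ which preserves each $I\cap X$.

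If $\theta=1/2$, give $\mathcal C=[0,1]$ the usual metric. If $\theta<1/2$, give it the metric $\theta^j$, where $j$ is the last level at which two points share an interval; this is bi-Lipschitz equivalent to the usual one. Give $X$ the maximum metric. In the first case $\Gamma$ differs from the identity by a $\frac13$-Lipschitz map, and in the second it is an isometry. In both cases $\Gamma$ and $\Gamma^{-1}$ are $\frac32$-Lipschitz. For $w\in X$ put
\[
f_\beta(w):=\begin{cases}w_L/\theta&(w_L\le\theta),\\ g((1-w_L)/\theta,w_1,\dots,w_{L-1})&(w_L\ge1-\theta).\end{cases}
\]
When $w_L=\theta=1/2$, both formulas give $1$. So $f_\beta$ is Lipschitz with a constant depending only on $L$ and $d$. Extend it to a map $[-1,1]^L\to[-1,1]$ with the same Euclidean Lipschitz constant. This determines $\lambda_0$.

On $X$, the map $\Phi_\beta$ has the two right inverses $\Psi_0$ and
\[
\Psi_1(x):=(x_2,\dots,x_L,\,1-\theta(\Gamma^{-1}x)_1),
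\]
whose images cover $X$. The last coordinate of each is $\frac34$-Lipschitz, so any composition of $L$ of them is a $\frac34$-contraction. Choose $\omega\in\{0,1\}^{\mathbb Z}$ in which every finite string occurs infinitely often at negative positions. Let $Y_t$ be the unique point of $\bigcap_j\Psi_{\omega_t}\circ\dots\circ\Psi_{\omega_{t+j}}(X)$. Then $Y_t=\Psi_{\omega_t}(Y_{t+1})$, so $Y_{t+1}=\Phi_\beta(Y_t)$. Every point of $X$ is a limit of $Y_t$ along a sequence $t\to-\infty$. This gives $y_\beta\in\mathcal Y$ with dense orbit.

Finally let $x^I$ be the lowest corner of $I$ if $\theta<1/2$, and its centre if $\theta=1/2$. Put $w^I:=(x^I_2,\dots,x^I_L,1-\theta x^I_1)$ and $\tau_I:=x^I_1+\theta^n/12$. Then $f_\beta(w^I)=g(x^I)$. This equals $x^I_1$ if $\beta(I)=0$, and is at least $x^I_1+\theta^n/6$ otherwise.
\end{proof}

Put $C_0:=3e^\lambda\sqrt L$, so that the error in \eqref{ineq} for $t=1$ is $C_0/K$. Take the largest $n$ with $\theta^n\ge12(C_0+2)/K$. Then $m:=\#\mathcal I_n\asymp K^d$. Every nonempty open subset of $\mathcal C$ is uncountable. So we may move each $w^I$ within $X$, changing every $f_\beta(w^I)$ by less than $1/K$, so that none of the numbers $K\theta^jw^I_\ell$ $(j\ge0)$ lies in $\mathbb Z+\frac12$.

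Let $v^I(t)$, $t\le0$, be the sequence whose delay vector at time $-j$ is $\Psi_0^j(w^I)$. Thus $v^I(1-\ell-jL)=\theta^jw^I_\ell$. Let $\bar v^I$ be its discretization. These \emph{test sequences} do not depend on $\beta$.

Suppose that every $y_\beta$ has a $K$-forecaster with at most $N$ neurons and $\rank W\le R$. It suffices to prove the inequality in (ii) for this $N$. We may assume that $N,R\le K^d$ and, after adding idle neurons, that there are exactly $N$ neurons. Let $s$ be the least positive integer with $K^d2^{-sL}\le N$, and put
\begin{equation}\label{S}
S:=sL=O(\log(2K^d/N)).
\end{equation}
Put two cubes in the same \emph{class} if their test sequences $\bar v^I$ agree for all $t\le-S$.

We claim that there are $O(N)$ classes. For $w\in\mathcal C$ consider $\lfloor K\theta^jw+\frac12\rfloor$. This is a nondecreasing function of $w$. It vanishes if $K\theta^j<1/2$, and otherwise takes $O((K\theta^j)^{d/L})=O(K^{d/L}2^{-j})$ values. By monotonicity, the sequence formed by these numbers for $j\ge s$ takes at most
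\[
1+\sum_{j\ge s}O(K^{d/L}2^{-j})=O(N^{1/L})
\]
values. A class is determined by $L$ such sequences, which proves the claim.

Fix $\beta$. Start its forecaster at time $1-S$ in the state which $\iota$ assigns to the past of $\bar v^I$; this state depends only on the class of $I$. Feed it $\bar v^I(1-S),\dots,\bar v^I(0)$, and call the last output $o_I$. The orbit of $y_\beta$ comes arbitrarily close to $\Psi_0^{S+t_*}(w^I)$. By continuity, and since $v^I$ avoids the discontinuities of rounding, $y_\beta$ has segments whose discretization is exactly $\bar v^I(-S-t_*),\dots,\bar v^I(0)$ and whose next term is arbitrarily close to $f_\beta(w^I)$. Hence \eqref{ineq} gives $|o_I-f_\beta(w^I)|\le C_0/K$, and therefore
\begin{equation}\label{shatter}
o_I\le\tau_I-1/K\quad\text{if }\beta(I)=0,\qquad o_I\ge\tau_I+1/K\quad\text{if }\beta(I)=1.
\end{equation}

Write $W=UV$, where the columns of $U\in\mathbb R^{N\times R}$ are an orthonormal basis of the range of $W$ padded with zeros, and $V=U^\top W$. Regard as parameters the entries of $U,V,W^{in},W^{out}$, together with one vector $Vr(1-S)\in\mathbb R^R$ for each class. There are $P=O(NR)$ parameters. The vector $(o_I)$ is obtained from them by $S$ steps of \eqref{RNN}, through a map which does not depend on $\beta$. We show that
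\begin{equation}\label{count}
2^m\le K^{O(SP)}.
\end{equation}

Suppose first that the weights are at most $K^a$. The parameters then lie in a cube of side $K^{O(1)}$ centred at the origin. Since $h$ is bounded and Lipschitz, each $o_I$ is $K^{O(S)}$-Lipschitz on this cube in the maximum norm. By \eqref{shatter}, the $2^m$ parameter vectors are $K^{-O(S)}$-separated. Comparing volumes gives \eqref{count}.

Suppose next that $h$ is piecewise polynomial and the weights are arbitrary. We use Warren's theorem in the following form (see \cite{GJ}): $q$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(8e\Delta q)^P$ sign vectors in $\{-,0,+\}^q$. Assume that the parameter space is divided into cells, on each of which all $m$ hidden states after $j$ steps are polynomials of degree $e^{O(j)}$. Subdivide each cell by comparing the next $mN$ arguments of $h$ with its breakpoints. The same assumption then holds for $j+1$. Since $j\le S=O(\log K)$, the number of cells is multiplied by at most $K^{O(P)}$. After $S$ such steps, subdivide once more by the signs of $o_I-\tau_I$. By \eqref{shatter}, different $\beta$ give different cells, and \eqref{count} follows.

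Put $x:=K^d/N$. By \eqref{S} and \eqref{count},
\[
x=O(R\log K\,\log 2x).
\]
Since $\log2x=O(\sqrt x)$, this first gives $x=O((R\log K)^2)$, and then $x=O(R\log K\log(R\log K))$. This proves (ii).

For (iii), take $R=\lfloor K^{d/2}/\log K\rfloor$. The upper bound is (i). A forecaster of the series in (ii) has either more than $R$ neurons or $\rank W\le R$, and in both cases the lower bound follows. The theorem is proved. \qed

\begin{remark}
The network in (i) is built from the keys and their transitions alone. If no $Ky(t)$ lies in $\mathbb Z+\frac12$, then by recursivity and continuity every transition occurs at a negative time. So the weights are determined by the past of $y$, as in \cite{NY}.
\end{remark}

\begin{remark}\label{role}
Suppose that a network, started from a fixed state, had to return $f(w)$ within $O(1/K)$ right after reading the $L$ discretized entries of an arbitrary $w\in X$. The proof of \eqref{count}, with $S=L$ and a single class, then gives $N\ge cK^d/(R\log K)$ in the worst case. Thus following the dynamics is cheaper than evaluating its map without warning, by at least a factor of order $\log R$.
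\end{remark}

\begin{remark}
We have not found the exact order for $R<(\log K)^{2L/d}$. Using Lemma \ref{hash} with $\mathcal A=\mathcal S$ in place of Proposition \ref{fetch} gives $N=O(K^d/R)$ in this range, once $R$ exceeds a constant. By (ii), this is optimal within a factor $O(\log K\log\log K)$. In particular, for our activation functions, the order $K^d$ of \cite{NY} can be improved at bounded rank by at most that factor.
\end{remark}

\end{document}
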